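# HOW OFTEN DOES THE STOCHASTIC FISTA FIND THE SUPPORT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With an $\ell_1$ penalty, each iterate of the stochastic FISTA is an output of soft thresholding, and no averaging is needed for convergence. One may therefore hope that the iterates have the support of the solution at least from time to time. We count how often this happens. The answer is governed by an explicit number $\Theta$, a sum of one term per inactive coordinate. If $\Theta<1$, then almost surely $n^{1-\Theta+o(1)}$ of the first $n$ iterates have the right support. If $\Theta>1$ and at least two terms are nonzero, only finitely many iterates have it, although the algorithm converges. The number $\Theta$ depends neither on the parameters of the algorithm nor on the correlations of the gradient noise. Without momentum, the right support is visited with positive frequency at every noise level. The proof shows that the energies of the inactive coordinates decouple and behave like squared Bessel processes.

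**Index Terms**— Stochastic FISTA, Lasso, support identification, Bessel processes

## 1. INTRODUCTION

Sparse estimation in statistics and signal processing leads to the problem

$$\min_{x\in\mathbb R^d} H(x):=F(x)+G(x),\qquad F(x)=\mathbb E f(\xi,x),\quad G(x)=\lambda\|x\|_1,\tag{1}$$

where $f(\xi,\cdot)$ is a random convex loss and $\lambda>0$. Given i.i.d. copies $(\xi_n)$ of $\xi$, the stochastic version of FISTA [1, 2] is

$$x_{n+1}=\operatorname{prox}_{\gamma_{n+1}G}\big(y_n-\gamma_{n+1}\nabla f(\xi_{n+1},y_n)\big),\qquad y_{n+1}=x_{n+1}+\frac n{n+r}(x_{n+1}-x_n).\tag{2}$$

Salim and Hachem [3] prove the rate $\mathcal O(\log n/\sqrt n)$ for steps of order $n^{-3/2}$, give almost sure bounds for smaller steps, and test the method on a logistic Lasso. Their bounds concern $x_n$ itself, so no averaging erases the zeros created by the proximity operator. This raises a question. *Does the algorithm keep producing iterates with the support of the solution, and if so, how many?*

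We determine the exact growth exponent of the number of such iterates. Each inactive coordinate lowers it by an explicit amount, and these amounts add up even if the coordinates of the noise are strongly correlated. Two noisy coordinates can suffice for the support to be lost forever.

Earlier work asks whether the support is identified, that is, correct at *all* large times. Under a nondegeneracy condition this holds for the deterministic FISTA [4], although inertia can delay it [5]. It fails in general for the proximal stochastic gradient algorithm [6, 7]. It is restored by variance reduction [6], dual averaging [7, 8], normal maps [9] or large batches [10]. These results do not distinguish a method that is right a fixed fraction of the time from one that is eventually always wrong. We show that Nesterov's momentum can turn the first behavior into the second.

Several ideas in the proof are borrowed. Power Lyapunov functions for processes with critical drift go back to Lamperti [11]. The additivity of squared Bessel processes is due to Shiga and Watanabe [12]. Resonances are discarded in the spirit of multifrequency averaging [13], and our small ball estimate is related to those for controlled martingales [14]. The energy loss computed below is a nonsmooth counterpart of the Hessian damping in Nesterov's method [15].

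## 2. NUMBER OF VISITS TO THE SUPPORT

We run (2) from a deterministic $x_0=y_0$ with

$$r\ge3,\qquad \gamma_n=\gamma(n+r-2)^{-a},\qquad \gamma>0,\qquad 3/2\le a<2.$$

The choice $a=3/2$ is the one recommended in [3]. Superscripts denote coordinates.

**Assumption 1.** The functions $f(s,\cdot)$ are convex and differentiable, the functions $f(\cdot,x)$ are integrable, $\nabla f$ is bounded, and $\nabla F$ is Lipschitz continuous.

**Assumption 2.** There are $x_\star$ and $\mu>0$ such that $H(x)-H(x_\star)\ge\mu\|x-x_\star\|^2$ near $x_\star$.

Fix a nonempty set $J$ of coordinates with $|\partial_iF(x_\star)|<\lambda$ for $i\in J$, so that $x_\star^J=0$. Let $\eta=\nabla_Jf(\xi,x_\star)$ have mean $g$ and covariance $\Sigma$, and let $\sigma_i^2=\Sigma_{ii}$.

**Assumption 3.** The matrix $\Sigma$ is positive definite.

**Assumption 4.** $\mathbb P(\|\eta\|_\infty<\lambda)>0$.

With $t^+=\max(t,0)$, define

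$$\theta_i=\frac32-3\,\frac{\lambda^2-(g^i)^2}{\sigma_i^2},\qquad \Theta=\sum_{i\in J}\theta_i^+,\qquad N_n=\#\{k\le n:\ x_k^J=0\}.$$

**Theorem 1.** Under assumptions 1–4, almost surely (a.s.),

$$\lim_{n\to\infty}\frac{\log(1+N_n)}{\log n}=(1-\Theta)^+.$$

**Theorem 2.** Let assumptions 1–3 hold. If $\Theta>1$ and at least two of the $\theta_i$ are positive, then a.s. $x_n^J\neq0$ for all large $n$.

For a nondegenerate problem, $J$ can be taken to be the whole zero set of $x_\star$. Since $x_n\to x_\star$ (lemma 3), $N_n$ then counts the iterates with exactly the right support, up to a bounded error.

Assumption 3 cannot be dropped: two duplicated coordinates with equal initial values count as one. When $\Theta=1$, or when $\Theta>1$ with a single positive $\theta_i$, we obtain $N_n\le n^{o(1)}$ but do not decide whether $N_n$ is bounded.

## 3. DERIVATION OF THE EXPONENT

We write $\mathbb E_n,\mathbb P_n$ for conditioning on $\xi_1,\dots,\xi_n$. The positive constants $c,C$ are deterministic and may change from line to line. Conditional estimates hold for all large $n$, uniformly in the past, so they also apply at stopping times.

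### 3.1. Rescaling

Set $h_n=H(x_n)-H(x_\star)$, $\Delta_n=x_n-x_{n-1}$ and $\beta_n=(n-1)/(n+r-1)$.

**Lemma 3.** Let $\Psi_n=(\gamma_nh_n+\frac12\|\Delta_n\|^2)/(n\gamma_n^2)$. There is a constant $K$ such that a.s. $\Psi_n=\mathcal O(\log\log n)$ and $\min_{n\le k\le n\log^3n}\Psi_k\le K$ for all large $n$. In particular $x_n,y_n\to x_\star$.

The proof is in appendix 5.1. Put $u_n=x_n^J/\gamma_n$ and $v_n=u_n-u_{n-1}$. Then $y_n^J/\gamma_{n+1}=(1+b_n)u_n+(1+b_n')v_n$, where

$$b_n=\frac{(1+\beta_n)\gamma_n-\beta_n\gamma_{n-1}}{\gamma_{n+1}}-1=\mathcal O(n^{-2}),\qquad b_n'=\frac{\beta_n\gamma_{n-1}}{\gamma_{n+1}}-1=\mathcal O(n^{-1}).$$

The increments of these two sequences are $\mathcal O(n^{-3})$ and $\mathcal O(n^{-2})$. The recursion (2) becomes

$$v_{n+1}=v_n-g_n-s_{n+1}-e_{n+1},\qquad u_{n+1}=u_n+v_{n+1},\qquad s_{n+1}\in\lambda\,\partial\|\cdot\|_1(u_{n+1}),\tag{3}$$

with $g_n=\nabla_JF(y_n)-b_nu_n-b_n'v_n$ and $e_{n+1}=\nabla_Jf(\xi_{n+1},y_n)-\nabla_JF(y_n)$.

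Convexity and the optimality of $x_\star$ give $h_n\ge\sum_{i\in J}(\lambda-|g^i|)|x_n^i|$. Hence a.s. $\|u_n\|+\|v_n\|^2\le Cn\Psi_n$ for large $n$. It follows that $g_n\to g$, so $v_n$ has bounded increments. Since $a\ge3/2$, lemma 3 also gives $\|y_{n+1}-y_n\|=\mathcal O(\sqrt{\log\log n}/n)$, and the same bound follows for $\|g_{n+1}-g_n\|$. Thus there is a deterministic sequence $\delta_n\downarrow0$ such that, a.s. for large $n$,

$$\|y_n-x_\star\|\le\delta_n,\qquad\|g_n-g\|\le\delta_n,\qquad\|g_{n+1}-g_n\|\le\ell_n:=\frac{(\log\log n)^{2/3}}n.\tag{4}$$

As $\sum\ell_n=\infty$, we can enlarge $\delta_n$ so that $\delta_n-\delta_{n+1}\le\ell_n$.

*We may assume that (4) holds surely for $n\ge n_0$.* Indeed, from the first $n\ge n_0$ at which $y_n$ or $g_n$ violates it, continue (3) with $y_n$ replaced by $x_\star$, and with $g_n$ the projection of $g_{n-1}$ on the ball of center $g$ and radius $\delta_n$. With probability tending to one as $n_0\to\infty$, nothing is modified. We use lemma 3 only on that event.

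Now $e_{n+1}$ is a bounded martingale difference whose conditional covariance $\Sigma_n$ tends to $\Sigma$ uniformly, and $\|v_{n+1}-v_n\|\le C$. These properties pass to subsets of $J$.

### 3.2. Energies and passages through zero

Define the energies

$$E_n^i=\frac3{\sigma_i^2}\Big(\frac12(v_n^i)^2+\lambda|u_n^i|+g_n^iu_n^i\Big)\asymp (v_n^i)^2+|u_n^i|,\qquad S_n=\sum_{i\in J}E_n^i.$$

After enlarging $K$, lemma 3 shows that a.s., for large $n$,

$$S_n\le n\log n,\qquad\text{and}\qquad S_k\le Kk\ \text{ for some }k\in[n,n\log^3n].\tag{5}$$

Fix a coordinate and drop its index. Let $w_{k+1}=g_k+s_{k+1}$ and

$$D_k=\lambda|u_k|-s_{k+1}u_k,\qquad D_k'=\lambda|u_{k+1}|-s_ku_{k+1}.$$

Both lie in $[0,2\lambda|v_{k+1}|]$ and vanish if $u_ku_{k+1}>0$. Using (3) and $s_ku_k=\lambda|u_k|$, we obtain

$$\tfrac{\sigma^2}3(E_{k+1}-E_k)=-v_ke_{k+1}+\tfrac12e_{k+1}^2-\tfrac12w_{k+1}^2-D_k+(g_{k+1}-g_k)u_{k+1},\tag{6}$$

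$$D_k+D_k'=s_{k+1}v_{k+1}-s_kv_k+s_k(w_{k+1}+e_{k+1}),\tag{7}$$

$$u_{k+1}v_{k+1}-u_kv_k=\tfrac32v_k^2-\tfrac{\sigma^2}3E_k-u_ke_{k+1}+\mathcal O(1+|v_k|).\tag{8}$$

For (6), square the equality $v_k-e_{k+1}=v_{k+1}+w_{k+1}$.

Write $E^i=M^i+P^i$, where $M^i$ is the martingale with increments $-3\sigma_i^{-2}v_k^ie_{k+1}^i$. Suppose that $S_k\le B$ for $p\le k<q$, where $p\ge n$ and $B\ge1$. Then these increments are $\mathcal O(\sqrt B)$, and (6)–(7) give the pathwise bound

$$|P_q^i-P_p^i|\le C\big((1+B\ell_n)(q-p)+\sqrt B\big).\tag{9}$$

Stop when $S$ exceeds $2B$ and apply Doob's inequality. For $B$ large and $S_n\le B$, this yields

$$\mathbb P_n\big(|S_k-S_n|<B/2\ \text{ for }0\le k-n\le c\min(B,1/\ell_n)\big)\ge1/2.\tag{10}$$

For a given coordinate, call $t$ *incoming with speed* $W=|v_t|$ if $u_tv_t<0$ and $\frac12W^{7/4}\le|u_t|\le W^{7/4}$. Its *passage time* is $\tau(t)=\min\{k>t:u_ku_t\le0\}$. Since $v$ has bounded increments, two facts hold for $W$ large.

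* **(P1)** If $t$ is incoming with speed $W$, then $\tau(t)-t\le2W^{3/4}$, and no time in $[\tau(t),\tau(t)+cW]$ is incoming.
* **(P2)** If $u_{k-1}\ne0$, $u_{k-1}u_k\le0$ and $|v_k|=W$, then $t=k-\lfloor\frac34W^{3/4}\rfloor$ is incoming with speed $W(1+o(1))$ and $\tau(t)=k$, provided $t\ge n_0$.

Given a starting time $n$ and a large threshold $W_0$, we define the *passage sequence* as follows. Let $t_1\ge n$ be the first incoming time with speed at least $W_0$, and let $t_{l+1}$ be the first one after $\tau_l=\tau(t_l)$. Write $W_l=|v_{t_l}|$. Then $t_{l+1}\ge\tau_l+cW_l$. Every incoming $t\ge n$ with speed at least $W_0$ has $\tau(t)=\tau_l$ for some $l$.

**Lemma 4.** Let $t$ be incoming for coordinate $i$ with speed $W\le t^{3/5}$, and let $\tau=\tau(t)$. Uniformly as $W\to\infty$:

(a) $\mathbb E_t|u^i_{\tau-1}|=(\frac12+o(1))W$.

(b) $\mathbb P_t(u_\tau^i=0)\le W^{-1+o(1)}$.

(c) If $i'\ne i$ and $E_t^{i'}\ge W^{8/5}$, then $\mathbb P_t(u_\tau^i=u_\tau^{i'}=0)\le W^{-2}$.

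The proof is in appendix 5.2. The next lemma handles low energies.

**Lemma 5.** For every $R$ there are $m_0$ and $\pi_0>0$ such that the following hold when $S_n\le R$.

(a) Under assumption 4, $\mathbb P_n(u_k=0\text{ for some }n<k\le n+m_0)\ge\pi_0$.

(b) If some $\theta_i$ is positive, $\mathbb P_n(S_{n+m_0}\ge2R)\ge\pi_0$.

*Proof.* Let $z$ belong to the support of $\eta$. The map $\nabla f(s,\cdot)$ is continuous. So by (4), for any $m_0$ and $\epsilon>0$, the probability that $\|g_k+e_{k+1}-z\|<\epsilon$ during the next $m_0$ steps is bounded below. We work on this event.

For (a), choose $\|z\|_\infty<\lambda$. Apply (6) with $z$ in place of $g_k$ and $g_k+e_{k+1}-z$ in place of $e_{k+1}$. Whenever $u_{k+1}\ne0$, the nonnegative quantity $\frac12\|v\|^2+\lambda\|u\|_1+\langle z,u\rangle$ drops by at least
$$\tfrac12(\lambda-\|z\|_\infty)^2-C\epsilon(\sqrt R+m_0).$$
If $m_0$ is large and then $\epsilon$ is small, this cannot happen $m_0$ times in a row.

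For (b), $\theta_i>0$ implies $\mathbb E(\eta^i)^2>\lambda^2$, so we can choose $|z^i|>\lambda$. For small $\epsilon$, the velocity $v^i$ then changes by at least $m_0(|z^i|-\lambda)/2$. ∎

### 3.3. Blocks

If $S_n=A$ is large, let $\rho$ be the first $k>n$ such that $S_k\notin(A/2,2A)$ or $k\ge n+A$. By (6), $S_\rho\in[A/3,3A]$. The central estimate, proved in appendix 5.3, is the following.

**Proposition 6.** In each case below there are $c,\epsilon_0\in(0,1)$ and $R$ such that the inequality holds whenever $R\le A\le\epsilon_0/\ell_n$.

(a) If $0<\alpha<1-\Theta$, then $\mathbb E_nS_\rho^\alpha\le(1-c)A^\alpha$.

(b) If all $\theta_i$ are positive and $\alpha\in(1-\Theta,1)\setminus\{0\}$, then $(\mathbb E_nS_\rho^\alpha-A^\alpha)/\alpha\ge cA^\alpha$.

Given $\alpha$, take $R$ large and cut time into *blocks* $[T_j,T_{j+1})$, starting from $T_0=n$. If $S_{T_j}\le R$, the block is *low* and has length $m_0$. Otherwise it ends at the corresponding time $\rho$. Set $A_j=\max(S_{T_j},R)$, and call the block *high* if $A_j>\epsilon_0/\ell_{T_j}$. Every block has length at most $CA_j$.

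**Lemma 7.** Assume the setting and the conclusion of proposition 6(b). If $\alpha<0$, then $\mathbb E_n\sum_jA_j^\alpha<\infty$. If $\alpha>0$, let $R\le B'\le B$, and let $\zeta$ be the first $k\ge n$ such that $S_k>B$ or $k\ge n+B$. Then

$$\mathbb E_n\sum_{T_j<\zeta}A_j^\alpha\le CB^\alpha(1+B\ell_n),\tag{11}$$

$$\mathbb E_n\#\{k\in[n,\zeta):S_k\le B'\}\le C(B')^{1-\alpha}B^\alpha(1+B\ell_n).\tag{12}$$

*Proof.* The conditional mean of $(A_{j+1}^\alpha-A_j^\alpha)/\alpha$ is at least $cA_j^\alpha$ if the block is not high, by proposition 6(b) and lemma 5(b). For a high block it is at least $-CA_j^\alpha$.

By (10), a high block starting after time $m$ lasts at least $c/\ell_m$ steps with conditional probability at least $1/2$. The expected number of high blocks starting in $[m,m+B)$ is therefore at most $C(1+B\ell_m)$. Telescoping gives (11). A block containing a time with $S_k\le B'$ has $A_j\le2B'$, hence length at most $C(B')^{1-\alpha}A_j^\alpha$. This gives (12).

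If $\alpha<0$, then $A_j^\alpha/\alpha$ is bounded. The expected sum of $A_j^\alpha$ over the high blocks starting in $[m,2m)$ is at most $C\ell_m^{|\alpha|}(1+m\ell_m)$. This is summable over dyadic $m$, and telescoping concludes. ∎

Now fix one block sequence, started at a large deterministic time, and a constant $R'$ much larger than the values of $S$ in low blocks. We *charge* each time $k$ with $u_k=0$ to a block.

* If $S_k\le R'$, charge it to the block containing $k$.
* Otherwise, take $i$ maximizing $|v_k^i|$, and charge it to the block containing the incoming time $t$ given by (P2).

Since $\|v_k\|=\mathcal O(k)$, only finitely many zeros are left uncharged. Let $\mathcal N_j$ be the number charged to block $j$.

**Lemma 8.** Suppose that $A_j\le T_j\log T_j$. Then $\mathbb E_{T_j}\mathcal N_j\le C_\epsilon A_j^\epsilon$ for every $\epsilon>0$. If two of the $\theta_i$ are positive, then $\mathbb E_{T_j}\mathcal N_j\le CA_j^{-c_0}$, where $c_0>0$ depends only on $(\theta_i)$.

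*Proof.* Write $A=A_j$. Charges of the first kind require $A\le2R'$, and their number is bounded.

For a charge of the second kind, $u_k=0$ and the bounded increments of $v$ give $(v_t^i)^2\asymp S_t\asymp A$. So $k$ belongs to the passage sequence of coordinate $i$ started at $T_j$ with $W_0=c\sqrt A$. At most $C\sqrt A$ of the times $t_l$ lie in the block. By lemma 4(b), each produces a zero with probability at most $A^{-1/2+o(1)}$. The first claim follows.

For the second claim, choose $i'\ne i$ with $\theta_{i'}>0$. By lemma 4(c), the times $t_l$ with $E_{t_l}^{i'}\ge W_l^{8/5}$ contribute $\mathcal O(A^{-1/2})$.

After each remaining $t_l$, with probability at least $1/2$, the energy $E^{i'}$ stays below $CA^{4/5}$ for $c\sqrt A$ steps. This is (10) for the set $\{i'\}$. These intervals are disjoint. Apply (12) to $\{i'\}$ with $B=2A$, $B'=CA^{4/5}$ and some $\alpha'\in((1-\theta_{i'})^+,1)$. Here $1+B\ell_{T_j}\le A^{o(1)}$. The expected number of remaining times is thus at most $A^{1/2-(1-\alpha')/5+o(1)}$. Lemma 4(b) concludes. ∎

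### 3.4. Upper bounds

If $\Theta=0$ there is nothing to prove. Otherwise, remove from $J$ the coordinates with $\theta_i\le0$. This preserves $\Theta$ and can only increase $N_n$. By (5), all but finitely many blocks satisfy $A_j\le T_j\log T_j$, and we only count those.

Let $(1-\Theta)^+<\alpha<1$. For dyadic $m$, apply (11) at the first $T_j\ge m$, with $B=m\log^2m$. By lemma 8, the expected total charge of the blocks from that time until $\zeta$ is at most $m^{\alpha+o(1)}$. By (5), for large $m$ these include all blocks starting in $[m,2m)$. Markov's inequality and the Borel–Cantelli lemma give $N_n\le n^{\alpha+o(1)}$ a.s. This is the upper bound in theorem 1.

Under the hypotheses of theorem 2, choose $\max(1-\Theta,-c_0)<\alpha<0$. By lemmas 7 and 8, the total charge of the counted blocks has finite expectation. This proves theorem 2.

### 3.5. Lower bound

We may assume $\Theta<1$. Fix $0<\alpha<1-\Theta$, and let $R\le B\le\epsilon_0/\ell_n$. Starting at time $n$, run blocks until $S_{T_j}\le R$ or $S_{T_j}>B$. Proposition 6(a) and optional stopping give

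$$\mathbb P_n(\text{the run ends above }B)\le(S_n/B)^\alpha,\qquad\mathbb E_n(\text{duration})\le CS_n^\alpha B^{1-\alpha}.\tag{13}$$

**Lemma 9.** There is $C_1$ such that, if $S_n\le Kn$, then $S$ visits $[0,R]$ before time $C_1n$ with conditional probability at least $(\log n)^{-1/4}$.

*Proof.* Let $B=\epsilon_0/\ell_n$ and $b=c_1B$. From a state with $S=A\in[B/4,Kn]$, run until $S$ leaves $(A-b,A+b)$, but for at most $\lceil C_2b^2/A\rceil$ steps. We choose $C_2$ large and then $c_1$ small.

By (9), $\sum_iP^i$ changes by at most $CC_2c_1b+o(b)\le b/10$. One step changes $S$ by $o(b)$, so $\sum_iM^i$ changes by at most $2b$. By assumption 3 and (8), the variance of this change is at least
$$c\,\mathbb E\sum_k\|v_k\|^2\ge cA\,\mathbb E(\text{duration})-o(b^2).$$
Thus $\mathbb E(\text{duration})\le Cb^2/A$, with $C$ independent of $c_1$ and $C_2$. For $C_2$ large, $S$ leaves the interval with probability at least $9/10$. Its mean change is at most $b/10$, so it leaves downward with probability at least $1/3$.

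A succession of $\mathcal O(n\ell_n)$ downward exits brings $S$ below $B/4$ in $\mathcal O(n)$ steps. By (13), $S$ then reaches $[0,R]$ within $n$ more steps with probability at least $c$. The total probability is at least $c\,3^{-Cn\ell_n}$, and $n\ell_n=o(\log\log n)$. ∎

Fix $0<\epsilon<\alpha/4$, and let $m$ be dyadic. Starting from time $m^{1-\epsilon}$, repeatedly wait for a time $k$ with $S_k\le Kk$, and then try the descent of lemma 9 until time $C_1k$. By (5), a.s. for large $m$, at least $\lceil\sqrt{\log m}\rceil$ trials end before $m$. The probability that this many trials start before $m$ and all fail is at most $\exp(-(\log m)^{1/4})$, which is summable. Hence, a.s. for large dyadic $m$,

$$S_n\le R\quad\text{for some }n\in[m^{1-\epsilon},m].\tag{14}$$

From a time $n$ with $S_n\le R$, perform $\lfloor n^{\alpha-2\epsilon}\rfloor$ rounds. A round consists of a low block followed by the run in (13), with $B=n^{1-\epsilon}$. We abort if a run ends above $B$.

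The probability of aborting is $\mathcal O(n^{-\epsilon})$, and the expected total duration is $\mathcal O(n^{1-2\epsilon})$. By lemma 5(a), each round produces a zero with conditional probability at least $\pi_0$. Azuma's inequality gives

$$\mathbb P_n(N_{2n}\ge n^{\alpha-3\epsilon})\ge1-Cn^{-\epsilon}.$$

Apply this at the first $n\ge m^{1-\epsilon}$ with $S_n\le R$. By (14) and Borel–Cantelli, a.s. $N_{2m}\ge m^{(1-\epsilon)(\alpha-3\epsilon)}$ for all large dyadic $m$. Letting $\epsilon\downarrow0$ and $\alpha\uparrow1-\Theta$ completes the proof of theorem 1.

## 4. THE EFFECT OF MOMENTUM ON SPARSITY

### 4.1. The proximal stochastic gradient algorithm

The loss of the support is caused by momentum, as the next result shows. It is proved in appendix 5.4.

**Theorem 10.** Let assumptions 1–4 hold. Run (2) with $y_n=x_n$ and $\gamma_n=\gamma n^{-b}$, where $1/2<b\le1$. Then $\liminf N_n/n>0$ a.s., whatever the value of $\Theta$.

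For the stochastic FISTA, changing $r$, $\gamma$ or $a$ within our ranges does not change the exponent. Mini-batches do, since a batch of size $m$ divides each $\sigma_i^2$ by $m$.

### 4.2. Logistic regression

Take the loss used in [3], namely $f(\xi,x)=\log(1+e^{-Y\langle x,X\rangle})$ with $Y=\pm1$. Assume that $X$ is bounded and that $\mathbb E XX^\top$ is invertible, so that assumptions 1 and 2 hold.

Let $J$ consist of two irrelevant features: $X^J$ is independent of the label and the other features, is centered with unit variances, and has $0$ in its support. Jensen's inequality gives $x_\star^J=0$. Hence $g=0$, assumptions 3 and 4 hold, and

$$\sigma_i^2=\sigma^2:=\mathbb E\big(1+e^{Y\langle x_\star,X\rangle}\big)^{-2}\ge\tfrac14\,\mathbb P(Y\langle x_\star,X\rangle\le0).$$

For any correlation in $(-1,1)$ between the two features, theorems 1 and 2 give the following.

| Noise level | Number $N_n$ of iterates discarding both features |
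|---|---|
| $\sigma^2\le2\lambda^2$ | $n^{1-o(1)}$ |
| $2\lambda^2<\sigma^2<3\lambda^2$ | $n^{6\lambda^2/\sigma^2-2+o(1)}$ |
| $\sigma^2>3\lambda^2$ | bounded |

With $\lambda=0.1$, as in [3], the last case occurs whenever the classification error of $x_\star$ exceeds 12%.

## 5. APPENDIX

### 5.1. Proof of lemma 3

Let $\varepsilon_{n+1}=\nabla f(\xi_{n+1},y_n)-\nabla F(y_n)$. Then $x_{n+1}=y_n-\gamma_{n+1}(p_{n+1}+\varepsilon_{n+1})$ with $p_{n+1}\in\nabla F(y_n)+\partial G(x_{n+1})$. Both $p_{n+1}$ and $\varepsilon_{n+1}$ are bounded. So is $\Delta_n$, because $\sum\gamma_n<\infty$. Convexity and smoothness give, for every $x$,

$$H(x_{n+1})\le H(x)+\langle p_{n+1},y_n-x\rangle+C\gamma_n.\tag{15}$$

*Convergence.* We use the Lyapunov function of [2, 3]. Let
$$q_n=\frac{n+r-1}{r-1},\qquad z_n=q_ny_n-(q_n-1)x_n,\qquad U_n=\gamma_nq_{n-1}^2h_n+\tfrac12\|z_n-x_\star\|^2.$$
We have $z_{n+1}=z_n-q_n\gamma_{n+1}(p_{n+1}+\varepsilon_{n+1})$ and $q_n(q_n-1)\le q_{n-1}^2$. Inequality (15) at $x=x_n+(x_\star-x_n)/q_n$ yields
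$$\mathbb E_nU_{n+1}\le U_n+Cn^2\gamma_n^2\le U_n+C/n.$$
By the Robbins–Siegmund lemma [16], $U_n/\log^2n$ is a.s. bounded. Since $a<2$, we get $h_n\to0$, and so $x_n\to x_\star$.

*A contracting quantity.* Let $V_n=\gamma_nh_n+\frac12\|\Delta_n\|^2$ and $X_n=\langle x_n-x_\star,\Delta_n\rangle$. Use (15) at $x_n$ and at $x_\star$, together with the Lipschitz continuity of $H$. This gives

$$V_{n+1}\le\gamma_{n+1}h_n+\tfrac12\beta_n^2\|\Delta_n\|^2-\gamma_{n+1}\beta_n\langle\varepsilon_{n+1},\Delta_n\rangle+C\gamma_n^2,$$

$$X_{n+1}\le\beta_nX_n+\|\Delta_n\|^2-\gamma_{n+1}h_n-\gamma_{n+1}\langle\varepsilon_{n+1},x_n-x_\star\rangle+C\gamma_n(\|\Delta_n\|+\gamma_n).$$

Let $\chi$ be the first $n\ge n_1$ with $\|x_n-x_\star\|>1$. Then $\mathbb P(\chi=\infty)\to1$ as $n_1\to\infty$. By convexity, quadratic growth holds on every ball. So for $n_1\le n\le\chi$ we have $|X_n|\le CV_n/\sqrt{\gamma_n}=o(n)V_n$, and
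$$\Phi_n:=V_n+\tfrac3{2n}X_n=(1+o(1))V_n.$$
For $n_1\le n<\chi$, the two inequalities above bound $\Phi_{n+1}-\Phi_n$ by

$$-\frac1n\Big[(a+\tfrac32)\gamma_nh_n+(r-\tfrac32)\|\Delta_n\|^2-o(V_n)\Big]+C\gamma_n^2$$

plus a martingale difference of size at most $C\gamma_n\sqrt{V_n}$. The bracket is at least $(3-o(1))V_n$, and $2a-1<3$. Therefore $\tilde\Psi_n=1_{n<\chi}\Phi_n/(n\gamma_n^2)$ satisfies

$$\tilde\Psi_{n+1}\le(1-c/n)\tilde\Psi_n+C/n+\mu_{n+1},\qquad\mathbb E_n\mu_{n+1}=0,\qquad|\mu_{n+1}|\le C(\tilde\Psi_n/n)^{1/2}.$$

By Hoeffding's lemma, for $t>0$ small and $K$ large, both independent of $n_1$, the process $L_n=ne^{t\tilde\Psi_n}$ satisfies
$$\mathbb E_nL_{n+1}\le L_n+C1_{\tilde\Psi_n\le K}.$$
In particular $\mathbb EL_n=\mathcal O(n)$. By the maximal inequality and optional stopping, each of the events
$$\Big\{\max_{n\le k\le2n}L_k>n\log^2n\Big\},\qquad\big\{\tilde\Psi_k>K\text{ for all }k\in[n,n\log^2n]\big\}$$
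has probability $\mathcal O(1/\log^2n)$. Borel–Cantelli over dyadic $n$ proves the lemma, with $2K$ in place of $K$. ∎

### 5.2. Proof of lemma 4

Define the free flight by $(\bar u_t,\bar v_t)=(u_t,v_t)$ and

$$\bar v_{k+1}=\bar v_k-\lambda\operatorname{sign}(u_t)-g_k-e_{k+1},\qquad\bar u_{k+1}=\bar u_k+\bar v_{k+1}.$$

A coordinate of $u$ that is nonzero at time $t$ agrees with that of $\bar u$ as long as it keeps its sign. If it then lands on $0$, the corresponding coordinate of $\bar u$ lies in $[-2\lambda,2\lambda]$. By symmetry, assume $u_t^i>0$.

*Locating the passage.* Let $(\hat u,\hat v)$ be the free flight with $e=0$ and $g_k=g_t$. Let $\hat T$ be the first time at which $\hat u^i\le0$, and let $W'=-\hat v^i_{\hat T}$. Both are known at time $t$. We have $\hat T-t\asymp W^{3/4}$ and $W'\sim W$.

Note that $\ell_tW^{3/2}\le1$. By Azuma's inequality, outside an event of probability $\mathcal O(W^{-3})$, we have $|\bar v_k^i-\hat v_k^i|\le W^{3/8}\log W$ for $k-t\le3W^{3/4}$. Then $|\bar u^i_{\hat T}|\le CW^{9/8}\log W$. The velocity is $-W(1+o(1))$, so

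$$|\tau-\hat T|\le CW^{1/8}\log W,\qquad u^i_{\tau-1}=\bar u^i_{\hat T}+(\hat T-\tau+1)W'+o(W).\tag{16}$$

For a time $T$ known at $t$ with $T-t\asymp W^{3/4}$, write $m=T-k$ and
$$Y_k=\bar u_k+m\bar v_k-\tfrac12m(m+1)(\lambda\operatorname{sign}(u_t)+g_k).$$
Then

$$Y_T=\bar u_T,\qquad Y_{k+1}=Y_k-me_{k+1}+\mathcal O(\ell_tm^2).\tag{17}$$

*Proof of (a).* Take $T=\hat T$. The errors in (17) sum to $o(W)$. Fix a nonzero integer $l$, let $\omega=2\pi l/W'$, and put
$$\varphi_k=\mathbb E_t\exp\Big(\mathrm i\omega\sum_{t\le p<k}(T-p)e^i_{p+1}\Big),\qquad a_k=\tfrac12\omega^2m^2\sigma_i^2.$$
Since $\omega m\to0$, conditioning on the past gives $|\varphi_{k+1}|\le(1-a_k)|\varphi_k|+o(1)a_k$. As $\sum a_k\asymp W^{1/4}$, we get
$$|\varphi_T|\le e^{-\sum a_k}+o(1)\to0.$$

Thus $\bar u_T^i/W'$ is asymptotically uniform modulo 1. By (16), so is $u^i_{\tau-1}/W'$. This ratio lies in $(0,1+o(1)]$, so its law tends to the uniform law on $[0,1]$.

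*Proof of (b) and (c).* Restrict all vectors and matrices to $p$ coordinates, where $p\in\{1,2\}$. Let $0<\nu<p$ and $\psi(s,y)=\mathbb E\|y+\sqrt s\,\mathcal Z\|^{-\nu}$, with $\mathcal Z\sim N(0,\Sigma)$. Scaling and differentiation of the Gaussian density give

$$\psi\asymp(s+\|y\|^2)^{-\nu/2},\qquad\|\nabla_y^l\psi\|\le C_ls^{-l/2}\psi,\qquad\partial_s\psi=\tfrac12\operatorname{tr}(\Sigma\nabla_y^2\psi).$$

Let $\varsigma_m=1+\sum_{l\le m}l^2$, which is of order $m^3$. Taylor expansion in (17) yields

$$\mathbb E_k\psi(\varsigma_{m-1},Y_{k+1})\le\psi(\varsigma_m,Y_k)\Big(1+\frac{C\|\Sigma_k-\Sigma\|}m+C\ell_tm^{1/2}+Cm^{-3/2}\Big).$$

The product of these factors over $1\le m\le T-t$ is $W^{o(1)}$. Hence $\mathbb E_t\psi(1,\bar u_T)\le W^{-9\nu/8+o(1)}$. Since $\nu<p$ is arbitrary,
$$\mathbb P_t(\|\bar u_T\|_\infty\le2\lambda)\le W^{-9p/8+o(1)}.$$
Taking $p=1$ and summing over the values of $\tau$ allowed by (16) proves (b).

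For (c), $u_\tau^{i'}=0$ implies $E_t^{i'}\le C(|v_\tau^{i'}|+W^{3/4})^2$, so $|v_\tau^{i'}|\ge cW^{4/5}$. Then $u^{i'}$ is strictly monotone on $[t,\tau]$ and keeps its sign before $\tau$. The same summation with $p=2$ gives the bound $W^{-17/8+o(1)}$. ∎

### 5.3. Proof of proposition 6

Suppose that the claim fails. Then there is a sequence of starting times and pasts, with $n,A\to\infty$ and $A\ell_n\to0$, along which $(\mathbb E_n(S_\rho/A)^\alpha-1)/\alpha$ has a limit that is nonnegative in case (a), or nonpositive in case (b). We work under the corresponding conditional laws.

Stop all processes at $\rho$, start $M$ from zero at time $n$, and use the time $t=(k-n)/A$. Divide $E,M,P$ by $A$, and the predictable bracket of $M$ by $A^2$. By (9) and the bound on the increments of $M$, these processes are bounded and tight, with continuous limits. Along a subsequence they converge in law, jointly with $(\rho-n)/A$, to $(\mathsf Z,\mathsf M,\mathsf P,\mathsf Q,\mathsf T)$.

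Here $\mathsf Z=\mathsf M+\mathsf P$, and $\mathsf P,\mathsf Q$ are Lipschitz. In the filtration generated by these processes and $t\wedge\mathsf T$, the process $\mathsf M$ is a martingale with bracket $\mathsf Q$. The sum $\mathsf S=\sum_i\mathsf Z^i$ starts at 1 and stays in $[1/2,2]$. Either $\mathsf T=1$ or $\mathsf S_{\mathsf T}\in\{1/2,2\}$, so $\mathsf T>0$. We now identify $\mathsf Q$ and $\mathsf P$ on $[0,\mathsf T]$.

**Step 1: variances.** By (8) and Doob's inequality, the partial sums of $\frac32(v_k^i)^2-\frac13\sigma_i^2E_k^i$ are $\mathcal O(A^{3/2})$ in probability. Together with assumption 3, this gives

$$d\mathsf Q^{ii}=2\mathsf Z^i\,dt,\qquad d\mathsf Q\succeq c\operatorname{diag}(\mathsf Z^i)\,dt.\tag{18}$$

**Step 2: correlations disappear.** Fix $\Lambda>0$ and cut the block into pieces of $\lfloor\Lambda\sqrt A\rfloor$ steps. By Azuma's inequality, with probability tending to one, the partial sums of $e$ are at most $A^{1/3}$ on every piece.

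On a piece, consider $(u^i/A,v^i/\sqrt A)$ on the time scale $\sqrt A$. By (3) and the Arzelà–Ascoli theorem, these curves are uniformly close to Lipschitz curves $(U,V)$ satisfying
$$\dot U=V,\qquad\dot V=-g^i-\lambda\operatorname{sign}U\quad\text{where }U\ne0.$$
Such a curve is either zero or a periodic orbit made of two parabolic arcs. If its normalized energy is $z$, its period is $c_i\sqrt z$ for a constant $c_i>0$, and $V$ has mean zero over a period.

For $i\ne i'$, let $\Gamma_\Lambda(z,z')$ be the supremum of $|\Lambda^{-1}\int_0^\Lambda V^iV^{i'}dt|$ over pairs of such curves with energies $z,z'$. This function is continuous and at most $C\sqrt{zz'}$. Summing over the pieces gives

$$|\mathsf Q_t^{ii'}|\le C\int_0^{\mathsf T}\Gamma_\Lambda(\mathsf Z_s^i,\mathsf Z_s^{i'})\,ds.\tag{19}$$

By Weyl's equidistribution theorem, $\Gamma_\Lambda(z,z')\to0$ as $\Lambda\to\infty$ whenever the ratio of the periods is irrational. The exceptional points lie on countably many rays $z=qz'>0$.

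A continuous semimartingale $Y$ satisfies $\int1_{Y=0}\,d\langle Y\rangle=0$, by the occupation times formula [17, Ch. VI]. Take $Y=\mathsf Z^i-q\mathsf Z^{i'}$. By (18), the time spent on each ray is zero. Dominated convergence in (19) gives $\mathsf Q^{ii'}=0$. Therefore

$$d\langle\mathsf S\rangle=2\mathsf S\,dt.\tag{20}$$

**Step 3: the drift away from zero.** Fix a coordinate, drop its index, and put $\kappa=\lambda^2-g^2$. All sums over $k$ range over an interval $[p,q)\subset[n,\rho)$, and the errors $o_{\mathbb P}(A)$ are uniform in $p,q$.

Call $k$ a *crossing* if $u_ku_{k+1}\le0$, and let $n_c$ be the number of crossings in $[p,q)$. At other times $s_k=s_{k+1}=\pm\lambda$, so
$$w_{k+1}^2=\kappa+2gw_{k+1}+o(1),\qquad s_kw_{k+1}=\kappa+gw_{k+1}+o(1).$$
Also $\sum w_{k+1}=v_p-v_q-\sum e_{k+1}=o_{\mathbb P}(A)$. With (7), we get

$$\sum\big(\tfrac12w_{k+1}^2+D_k\big)=\kappa(q-p)+\tfrac12\sum(D_k-D_k')+\mathcal O(n_c)+o_{\mathbb P}(A).\tag{21}$$

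Take the passage sequence from $n$ with a large fixed threshold $W_0$, and keep the terms with $t_l<\rho$. By (P1), $\sum W_l\le CA$, so there are at most $CA/W_0$ terms.

By (P2), a crossing with $|v_{k+1}|\ge2W_0$ is of the form $\tau_l-1$ or $\tau_l$, unless it occurs within $|v_{k+1}|^{3/4}$ steps of $n$. There are at most two such exceptions, because $u$ is strictly monotone from $n$ up to them. Every slower crossing has $E_k$, $D_k$ and $D_k'$ bounded in terms of $W_0$.

Let $X_l$ be the sum of $D_k-D_k'$ over $k\in\{\tau_l-1,\tau_l\}$. It is known at time $t_{l+1}$, and $|X_l|\le CW_l$. If $u_{\tau_l}\ne0$, then
$$X_l=2\lambda\big(2|u_{\tau_l-1}|-|v_{\tau_l}|\big).$$
Given $\epsilon>0$, lemma 4(a,b) thus yields $|\mathbb E_{t_l}X_l|\le\epsilon W_l$ for $W_0$ large. The centered partial sums of $X_l$ are $o_{\mathbb P}(A)$, because $\sum W_l^2\le CA^{3/2}$.

Finally, $\sum(e_{k+1}^2-\sigma^2)=o_{\mathbb P}(A)$, and the last term of (6) sums to $\mathcal O(\ell_nA^2)=o(A)$. Recall that $\theta=3\sigma^{-2}(\sigma^2/2-\kappa)$. We conclude from (6) and (21) that for each $\epsilon>0$ there is $R_\epsilon$ such that

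$$|P_q-P_p-\theta(q-p)|\le\epsilon A+C_\epsilon\#\{k\in[p,q):E_k\le R_\epsilon\}+o_{\mathbb P}(A).\tag{22}$$

In the limit, $d\mathsf P^i=\theta_i\,dt$ on the relatively open set where $\mathsf Z^i>0$.

**Step 4: conclusion.** Write $\sum_id\mathsf P^i=\mathsf b_t\,dt$. By (20) and Itô's formula,

$$\frac{\mathbb E\mathsf S_{\mathsf T}^\alpha-1}\alpha=\mathbb E\int_0^{\mathsf T}(\mathsf b_t+\alpha-1)\mathsf S_t^{\alpha-1}dt.\tag{23}$$

Suppose first that $J=\{i\}$. Then $\mathsf Z^i\ge1/2$, so $\mathsf b_t=\theta_i$. The right side of (23) is negative in case (a) and positive in case (b), a contradiction. This proves the proposition for singletons, and so lemma 7 is now available for them.

Let $J$ be arbitrary. If $\theta_i>0$, apply (12) to $\{i\}$ with $B=2A$ and $B'$ fixed. The count in (22) then has expectation $o(A)$. Thus $d\mathsf P^i=\theta_i\,dt$ on all of $[0,\mathsf T]$.

If $\theta_i\le0$, apply Itô's formula to $(\mathsf Z^i+\delta)^{1+\beta}$. By (18), the second order term is $\mathcal O(\beta)$. Letting $\delta\downarrow0$ and then $\beta\downarrow0$ gives $d\mathsf Z^i=1_{\mathsf Z^i>0}\,d\mathsf Z^i$. Hence $d\mathsf P^i=\theta_i1_{\mathsf Z^i>0}\,dt\le0$.

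Therefore $\mathsf b_t\le\Theta$, with equality when all $\theta_i$ are positive. Again (23) is negative in case (a) and positive in case (b), which is the required contradiction. ∎

### 5.4. Proof of theorem 10

Inequality (15) with $y_n=x_n$ gives
$$\mathbb E_n\|x_{n+1}-x_\star\|^2\le\|x_n-x_\star\|^2-2\gamma_{n+1}h_n+C\gamma_n^2.$$
By [16], $x_n\to x_\star$ a.s. The vector $u_n=x_n^J/\gamma_n$ satisfies $u_{n+1}=\operatorname{prox}_{\lambda\|\cdot\|_1}(u_n-g_n-e_{n+1})$, where
$$g_n=\nabla_JF(x_n)-(\gamma_{n+1}^{-1}-\gamma_n^{-1})x_n^J\to g.$$
As in section 3.1, we may assume that both convergences are uniform.

Then $u_n$ has bounded increments, and a coordinatewise expansion gives
$$\mathbb E_n\|u_{n+1}\|^2\le\|u_n\|^2-c\|u_n\|+C.$$
So $\|u_n\|$ has drift at most $-c$ outside a ball. From that ball, $m_0$ consecutive samples close to the point $z$ used in lemma 5(a) bring $u$ to $0$, if $m_0$ is large. This has probability bounded below.

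Cut time into rounds, each made of $m_0$ steps followed by the return to the ball. By Azuma's inequality, their lengths have uniformly exponential conditional tails. By the strong law for martingales, a.s. the first $k$ rounds last $\mathcal O(k)$ steps and contain at least $ck$ zeros, for all large $k$. ∎

## 6. REFERENCES

[1] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[2] W. Su, S. Boyd, and E. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," in *NIPS*, 2014.

[3] A. Salim and W. Hachem, "On the performance of the stochastic FISTA," manuscript.

[4] J. Liang, J. Fadili, and G. Peyré, "Activity identification and local linear convergence of forward–backward-type methods," *SIAM J. Optim.*, vol. 27, 2017.

[5] G. Bareilles and F. Iutzeler, "On the interplay between acceleration and identification for the proximal gradient algorithm," arXiv:1909.08944.

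[6] C. Poon, J. Liang, and C.-B. Schönlieb, "Local convergence properties of SAGA/Prox-SVRG and acceleration," arXiv:1802.02554.

[7] J. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, vol. 49, 2021.

[8] S. Lee and S. J. Wright, "Manifold identification in dual averaging for regularized stochastic online learning," *J. Mach. Learn. Res.*, vol. 13, 2012.

[9] J. Qiu, L. Jiang, and A. Milzarek, "A normal map-based proximal stochastic gradient method: Convergence and identification properties," arXiv:2305.05828.

[10] Z. Qin and J. Liang, "Partial smoothness, subdifferentials and set-valued operators," arXiv:2501.15540.

[11] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960.

[12] T. Shiga and S. Watanabe, "Bessel diffusions as a one-parameter family of diffusion processes," *Z. Wahrsch. Verw. Gebiete*, vol. 27, 1973.

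[13] M. I. Freidlin and A. D. Wentzell, "Averaging principle for stochastic perturbations of multifrequency systems," *Stoch. Dyn.*, vol. 3, 2003.

[14] S. N. Armstrong and O. Zeitouni, "Local asymptotics for controlled martingales," *Ann. Appl. Probab.*, vol. 26, 2016.

[15] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, 2022.

[16] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[17] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
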